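\documentclass[journal,onecolumn,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\OFF}{\mathrm{OFF}}

\begin{document}

\title{A Short Proof of the Optimal Two-Source Rate for\\
ON-OFF Privacy of Past and Future Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user repeatedly downloads the newest message of one of two sources. The
requests form a Markov chain and are known to the user at least one step in
advance. The server must learn nothing about future requests, or about
requests made while privacy was ON. Ye, Naim and El Rouayheb determined the
optimal zero-error download rate for this problem. We give a short
elementary proof of their theorem.

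The key observation is that all later queries are computed from requests that
the current query already hides, together with fresh randomness. Each query
can therefore be analyzed alone, without conditioning on the earlier ones, and
a single identity yields both the rate and the privacy of the scheme. The
converse is a direct count that also covers coded answers.
\end{abstract}

\section{Introduction}

Perfectly hiding a request from a single server requires downloading every
message that might have been requested \cite{Chor}. A user who needs privacy
only part of the time would like to pay less the rest of the time. Correlation
stands in the way, since an openly made request carries information about the
private requests around it.

Naim, Ye and El Rouayheb \cite{Naim} formalized this as the ON-OFF privacy
problem, with Markov requests and protection for the past requests made while
privacy was ON. That model was developed further in \cite{Presence}. In
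\cite{Source}, Ye, Naim and El Rouayheb also required all future requests to be
protected, and let the user see a few requests ahead. Their main theorem gives
the optimal download rate for two sources. The journal version \cite{Journal}
gives bounds for any number of sources and recovers the theorem as a corollary.

Most of the proof in \cite{Source} is spent on showing that the queries are
\emph{jointly} private. It conditions each query on the preceding ones and
proceeds by induction. The leakage is split into four mutual informations.
An auxiliary proposition removes three of them, and the fourth is handled by
computing a posterior given the query history, in two cases. Conditioning on
the history is also the approach taken for the related problems in
\cite{Naim,Presence,SST}.

In this paper, we compare each query with the \emph{following} ones instead.
These are functions of fresh randomness and of requests from which the query
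is independent by design. Joint privacy is then immediate, and the
decomposition, the proposition and the posterior computation are all
unnecessary. What remains is the one-line identity \eqref{eq:one}, which also
gives the rate.

Our contribution is this argument. The theorem and the scheme are those of
\cite{Source}, and the fact that privacy of the individual queries implies
joint privacy for such schemes is stated in \cite[Lemma~3]{Journal}. (Our
comparison of proof steps is with \cite{Source}; we have not examined the proof
of that lemma.) For the converse, we classify queries by the messages they
deliver, as in \cite{Naim}, and bound one message at a time. This gives the
bound in the form found in \cite[Lemma~2]{Presence} and
\cite[Theorem~1]{Journal}, and it avoids the linear program of \cite{Source}.
None of these results is assumed below.

\section{Problem Formulation}

We use the model of \cite{Source} with two sources, $A$ and $B$. At each time
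$t\in\mathbb{N}=\{0,1,\dots\}$, the server holds two new messages $W_{A,t}$
and $W_{B,t}$. All messages are independent and uniform on $\{0,1\}^L$. The
user wants $W_{X_t,t}$, where the requests $(X_t)$ form a Markov chain on
$\{A,B\}$ with a known transition matrix $M$. No restriction is placed on $M$
or on the initial distribution. The user also has independent random variables
$S_0,S_1,\dots$, which we call coins. The requests, the messages and the coins
are mutually independent.

The privacy mode $F_t\in\{\ON,\OFF\}$ is public and independent of all of the
above, so we condition on it and treat $(F_t)$ as a fixed sequence. As in
\cite{Source}, $F_0=\ON$.

Write $[t]=\{0,\dots,t\}$. The user sees $\omega\geq1$ requests ahead. The
query and the answer at time $t$ are
\[
  Q_t=\phi_t\bigl(X_{[t+\omega]},S_{[t]}\bigr),
  \qquad
  Y_t=\rho_t(Q_t,W_{A,t},W_{B,t})\in\{0,1\}^{\ell(Q_t)},
\]
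and the download cost is $\ell_t=\mathbb{E}[\ell(Q_t)]$. A scheme must meet two
requirements at every time $t$.
\begin{enumerate}
\item Decodability: With probability one, the user recovers $W_{X_t,t}$ from
  $Y_t$ and the information he or she already holds.
\item Privacy: $I(X_{\cB_t};Q_{[t]})=0$, that is, $Q_{[t]}$ is independent of
  $X_{\cB_t}$, where
  \begin{equation}\label{eq:B}
    \cB_t=\{i\in\mathbb{N}: F_i=\ON \text{ or } i>t\}.
  \end{equation}
\end{enumerate}

\begin{definition}
A tuple of positive rates $(R_t:t\in\mathbb{N})$ is achievable if, for some
$L$, a scheme meeting both requirements has $R_t\leq L/\ell_t$ for all $t$.
\end{definition}

\section{Main Result}

Let $\tau(t)=\max\{i\leq t:F_i=\ON\}$ and $U_t=(X_{\tau(t)},X_{t+1})$. Note
that $U_t$ is part of $X_{\cB_t}$. For $x\in\{A,B\}$, put
\[
  p_t(x|u)=\Pr(X_t=x\mid U_t=u),
  \qquad
  \pi_t(x)=\min_u p_t(x|u).
\]
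Here and below, $u$ ranges over the values of $U_t$ that have positive
probability. The sum $\pi_t(A)+\pi_t(B)$ is known as the Doeblin coefficient of
the channel $p_t$; see \cite{Doeblin}.

\begin{theorem}[Ye, Naim and El Rouayheb \cite{Source}]\label{thm:main}
For two sources, Markov requests and any window $\omega\geq1$, the tuple
$(R_t:t\in\mathbb{N})$ is achievable if and only if
\begin{equation}\label{eq:rate}
  \frac{1}{R_t}\geq 2-\pi_t(A)-\pi_t(B)\qquad\text{for all } t\in\mathbb{N}.
\end{equation}
\end{theorem}

The two directions are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}.

\begin{example}
Let $X_0$ be uniform, let the chain change state with probability $1/3$, and
let $F_1=\OFF$. For $u=(A,A)$, $(A,B)$, $(B,A)$, $(B,B)$, the values of
$p_1(A|u)$ are $4/5$, $1/2$, $1/2$, $1/5$. Hence $\pi_1(A)=\pi_1(B)=1/5$, and
the best rate at time $1$ is $5/8$.
\end{example}

\begin{remark}
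In \cite{Source}, the minimum defining $\pi_t$ is written over all four pairs
$u$. This agrees with our definition whenever the four conditioning events
have positive probability. Impossible pairs have to be left out. For instance,
if $X_0=A$ surely, then asking for $A$ alone at time $0$ is private, whereas
counting the pairs $(B,\cdot)$ would give the false bound $1/R_0\geq2$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}: Achievability}\label{sec:ach}

\subsection{ON-OFF Privacy Scheme}

Take the coins to be uniform on $[0,1)$. Following \cite{Source}, the user asks
either for the desired message or for both messages:
\begin{equation}\label{eq:scheme}
  Q_t=
  \begin{cases}
    X_t, & \text{if } S_t<\pi_t(X_t)/p_t(X_t|U_t),\\
    AB,  & \text{otherwise.}
  \end{cases}
\end{equation}
Almost surely, the denominator is positive and the ratio lies in $[0,1]$. The
server returns the messages named in $Q_t$, so decodability holds. The rule
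looks only one request ahead and uses no future privacy mode.

\subsection{Rate}

Given its endpoints $U_t$, the segment $X_{\tau(t)},\dots,X_{t+1}$ is
independent of the rest of the chain. Indeed, in the probability
$\Pr(X_0=x_0)\prod_i M_{x_i,x_{i+1}}$ of a finite path, the factors with
$\tau(t)\leq i\leq t$ involve only this segment, and the other factors do not
involve its interior. Since $\cB_t$ contains both endpoints and no interior
index, we have $\Pr(X_t=x\mid X_{\cB_t})=p_t(x|U_t)$. Therefore, for
$x\in\{A,B\}$,
\begin{equation}\label{eq:one}
  \Pr(Q_t=x\mid X_{\cB_t})
  =p_t(x|U_t)\cdot\frac{\pi_t(x)}{p_t(x|U_t)}
  =\pi_t(x).
\end{equation}
(If $p_t(x|U_t)=0$, the first and last expressions are both zero.) Thus a
single message is downloaded with probability $\pi_t(A)+\pi_t(B)$, and
$\ell_t/L=2-\pi_t(A)-\pi_t(B)$ for every $t$.

\subsection{Privacy}\label{sec:privacy}

Fix $i\leq t$. By \eqref{eq:one}, the conditional distribution of $Q_i$ given
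$X_{\cB_i}$ is constant, so $Q_i$ is independent of $X_{\cB_i}$. The later
coins are independent of the pair $(Q_i,X_{\cB_i})$. Hence $Q_i$ is
independent of
\[
  Z_i=(X_{\cB_i},S_{i+1},\dots,S_t).
\]

Now $Z_i$ \emph{determines} $(Q_{i+1},\dots,Q_t,X_{\cB_t})$. To see this,
recall from \eqref{eq:B} that $\cB_i$ contains every ON time and every time
after $i$. In particular, it contains $\cB_t$, and for $j>i$ it contains the
indices $\tau(j)$, $j$ and $j+1$ of the requests used to form $Q_j$.

So each $Q_i$ is independent of $(Q_{i+1},\dots,Q_t,X_{\cB_t})$. Splitting off
$Q_0,\dots,Q_t$ in turn gives, for every event $E$ determined by $X_{\cB_t}$,
\begin{equation}\label{eq:product}
  \Pr(Q_0=q_0,\dots,Q_t=q_t,\,E)=\Pr(E)\prod_{i=0}^{t}\Pr(Q_i=q_i).
\end{equation}
Thus $Q_{[t]}$ is independent of $X_{\cB_t}$, and every tuple satisfying
\eqref{eq:rate} is achievable. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}: Converse}\label{sec:conv}

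Consider any scheme meeting the two requirements, and fix $t$. Say that a query
$q$ \emph{delivers} $x$ if the answer $\rho_t(q,w_A,w_B)$ determines $w_x$, as
$(w_A,w_B)$ ranges over all message pairs. Let $D_x$ be the event that $Q_t$
delivers $x$. A query that delivers $k$ messages has at least $2^{kL}$ possible
answers, so its answer length is at least $kL$. Taking expectations,
\begin{equation}\label{eq:count}
  \ell_t/L\geq\Pr(D_A)+\Pr(D_B).
\end{equation}

Almost surely, $Q_t$ delivers $X_t$. For whenever it does not, two message
pairs that differ in the desired message produce the same answer. Each pair
has probability $2^{-2L}$ given all that the user held before the answer, so
the user errs with conditional probability at least $2^{-2L}$.

By privacy, $D_x$ is independent of $U_t$. Hence, for every $u$,
\[
  \Pr(D_x)=\Pr(D_x\mid U_t=u)\geq p_t(x|u).
\]
Maximizing over $u$ and using $p_t(A|u)+p_t(B|u)=1$, we get
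$\Pr(D_A)\geq1-\pi_t(B)$ and $\Pr(D_B)\geq1-\pi_t(A)$. Together with
\eqref{eq:count} and $1/R_t\geq\ell_t/L$, this gives \eqref{eq:rate}.
\hfill$\square$

\section{Conclusion and Discussion}

We have proved the two-source theorem of \cite{Source} by examining one query
at a time. Equation \eqref{eq:product} also shows why nothing is gained by
conditioning on the history: the queries in \eqref{eq:scheme} are mutually
independent, however strongly the requests are correlated.

The argument of Section~\ref{sec:privacy} uses only two facts. Each $Q_i$ is
independent of $X_{\cB_i}$, and the later queries use nothing beyond
$X_{\cB_i}$ and fresh coins. It therefore applies to any scheme with these two
properties, for any number of sources. It does rely on future requests being
protected. In the model of \cite{Naim,Presence}, later queries use requests
that earlier queries need not hide, and the argument does not apply.

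\begin{thebibliography}{9}

\bibitem{Chor}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information
retrieval,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 1995.

\bibitem{Naim}
C.~Naim, F.~Ye, and S.~El Rouayheb, ``ON-OFF privacy with correlated
requests,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2019,
pp.~817--821. arXiv:1905.00146.

\bibitem{Presence}
F.~Ye, C.~Naim, and S.~El Rouayheb, ``ON-OFF privacy in the presence of
correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~11,
pp.~7438--7457, 2021. Statement numbers refer to arXiv:2004.04186.

\bibitem{Source}
F.~Ye, C.~Naim, and S.~El Rouayheb, ``Preserving ON-OFF privacy for past and
future requests,'' in \emph{Proc. IEEE Information Theory Workshop}, 2019.
arXiv:1907.07918.

\bibitem{Journal}
F.~Ye, C.~Naim, and S.~El Rouayheb, ``ON-OFF privacy against correlation over
time,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~16, pp.~2104--2117,
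2021. Statement numbers refer to arXiv:2104.05135.

\bibitem{SST}
F.~Ye, Z.~Liu, P.~Parag, and S.~El Rouayheb, ``Perfect privacy and strong
stationary times for Markovian sources,'' arXiv:2601.16857, 2026.

\bibitem{Doeblin}
A.~Makur and J.~Singh, ``Doeblin coefficients and related measures,''
arXiv:2309.08475, 2023.

\end{thebibliography}

\end{document}
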